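# Jointly-Private Computation: Coded Side Information Can Cost More Than Uncoded

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-server jointly-private computation, a user obtains a linear combination of $D$ out of $K$ messages without revealing which $D$ messages are involved. The user already holds either $M$ other messages (uncoded side information) or one linear combination of them (coded side information). Heidarzadeh and Sprintson conjectured that the two settings have equal capacity. We disprove this conjecture with two converse bounds, both valid for non-linear protocols and for every message length.

First, fix an integer $s\ge4$. Let $D\ge s+2$ and $M=(s-1)D$, and let $K$ be sufficiently large and not divisible by $s$. With coded side information and the best prime field, the optimal download is $K/s-D+\Theta_s(\log D)$ messages as $D$ grows. Uncoded side information needs fewer than $K/s-D+2$. Second, over the binary field we give parameters for which the ratio of the two capacities is at least $5/4-o(1)$, and parameters for which the optimal downloads differ by a constant fraction of the database.

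## I. Introduction

Private Computation [1] asks for a linear combination of remotely stored messages while concealing the request. Heidarzadeh and Sprintson [2], [3] studied a single-server version in which only the support of the request is concealed and the user has side information. When the support must be hidden as a whole, the problem is called *Jointly-Private Computation with Side Information (JPC-SI)* or *with Coded Side Information (JPC-CSI)*, according to whether the user holds $M$ messages or a single combination of them.

The Partition-and-Code with Interference Alignment (PC-IA) protocol [2] solves JPC-SI over a large enough field by downloading
$$\left\lceil \frac{K-M-D}{\lfloor M/D\rfloor+1}\right\rceil+1$$
messages. By [3, Theorem 4], the same download suffices for JPC-CSI when the fraction above is an integer. Extending this to the remaining parameters was left open, and [3, Remark 6] conjectures that the two capacities always agree, for linear and non-linear protocols alike.

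The capacities do agree for $D=1$ [4], [5]. For $M=0$ the settings coincide, and the capacity over large fields is $1/(K-D+1)$ [6]. Coding the side information is known to cause a loss over small fields in a different retrieval problem, in which the support of the side information must be hidden too [7]. We are not aware of an earlier separation between JPC-SI and JPC-CSI.

### A. Main Contributions

We show that the divisibility condition in [3, Theorem 4] cannot be removed by any protocol or any choice of prime field. Suppose that $s=(M+D)/D$ is a fixed integer, $s\ge4$, and that $K$ is large in terms of $s$ and $D$. If the condition fails, every JPC-CSI protocol downloads $\Omega_s(\log D)$ more messages than PC-IA. We also construct, over a suitable prime field, a protocol whose excess is $O_s(\log D)$. This determines the order of the excess.

Over $\mathbb F_2$ the loss can be much larger. If $K-M-D$ is odd and slightly below $K/2$, and $K\gg D\gg1$, then $D+1$ messages suffice with uncoded side information, whereas coded side information requires $(5/4-o(1))D$.

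Both converses rest on a lemma that extracts a linear code from an arbitrary JPC-CSI protocol, with dimension at most the download.

## II. Problem Formulation

We use the model of [3], and write random variables in bold. Let $q$ be a prime, let $\ell,M,D\ge1$ and $K\ge M+D$, and put $[K]=\{1,\dots,K\}$. The server holds independent uniform messages $X_1,\dots,X_K\in\mathbb F_{q^\ell}$, each of entropy $L=\ell\log_2q$.

A pair $(W,S)$ of disjoint subsets of $[K]$ with $|W|=D$ and $|S|=M$ is drawn uniformly. The coefficients $V=(v_i)_{i\in W}$ and $U=(u_i)_{i\in S}$ are independent and uniform in $\mathbb F_q^\times$. The user's demand is $Z=\sum_{i\in W}v_iX_i$. The side information is $(X_i)_{i\in S}$ in JPC-SI, and $Y=\sum_{i\in S}u_iX_i$ in JPC-CSI.

The user's query $Q$ is a randomized function of $(W,V,S,U)$, and all of these are independent of the messages. The answer $A$ is a function of $Q$ and the messages. A protocol must meet two conditions.

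- *Joint privacy:* $\mathbf W$ is uniform given each value of $\mathbf Q$.
- *Recoverability:* $Z$ is determined by $A,Q,W,V,S,U$ and the side information.

The *cost* of a protocol is $H(\mathbf A)/L$. Let $\Gamma_q^{\rm SI}$ and $\Gamma_q^{\rm CSI}$ be the infima of the cost over all protocols and all $\ell$ in the two settings. The capacities are their reciprocals. Our constructions are scalar-linear and work for every $\ell$. Throughout,
$$w\triangleq M+D,\qquad z\triangleq K-M-D.$$

## III. Main Results

A linear code $C\subseteq\mathbb F_q^K$ *covers* a set $T\subseteq[K]$ if $T$ lies in the support of a codeword of weight exactly $w$. It *loosely covers* $T$ if $T$ lies in the support of a codeword of weight at most $w$.

The relevance of such codes to scalar-linear protocols was pointed out in [3]; see also [8]. Lemma 1 makes that observation explicit. Lemma 2 is a partial converse that applies to all protocols. Both are proved in Section IV.

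**Lemma 1 (From Codes to Protocols).** *If a code of dimension $k$ covers every $D$-set, then $\Gamma_q^{\rm CSI}\le k$. If it loosely covers every $D$-set, then $\Gamma_q^{\rm SI}\le k$.*

**Lemma 2 (From Protocols to Codes).** *Given a JPC-CSI protocol of cost $\kappa$, there are a code $C\subseteq\mathbb F_q^K$ of dimension at most $\kappa$, spanned by codewords of weight $w$, and a set $J\subseteq[K]$ with $|J|\ge K-3\kappa$, such that:*

*(a) $C$ covers every $D$-subset of $J$;*

*(b) for every $(D-1)$-set $T\subseteq[K]$, all but at most $D-1$ elements $j\in J$ have the property that $j\notin T$ and $C$ covers $T\cup\{j\}$.*

*In particular, if $|J|\ge D$, then $C$ covers every set of size at most $D-1$.*

### A. Arbitrary Prime Fields

Suppose $w=sD$ for an integer $s$. The PC-IA bound then reads
$$\Gamma_q^{\rm SI}\le\lceil K/s\rceil-D+1\qquad\text{for }q\ge\lceil K/s\rceil.\tag{1}$$
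To obtain it from Lemma 1, split $[K]$ into $\lceil K/s\rceil$ blocks of size at most $s$. Take a Reed–Solomon code of minimum distance $D$ with one symbol per block, and repeat each symbol across its block. The union of any $D$ blocks is then the support of a codeword. If $s\mid K$, these codewords have weight exactly $w$, so the bound holds for JPC-CSI too.

**Theorem 1.** *Let $s\ge4$ and $D\ge s+2$ be integers, let $M=(s-1)D$, and put $\gamma=s^2-s+1$. There is $K_0=K_0(s,D)$ such that the following hold for every $K\ge K_0$ not divisible by $s$.*

*(i) For every prime $q$,*
$$\Gamma_q^{\rm CSI}>\frac Ks-D+\log_\gamma(D-1)-1.$$

*(ii) If $q$ is the least prime with $q\ge\lceil K/s\rceil$, then*
$$\Gamma_q^{\rm CSI}\le\frac Ks-D+9s\log_2D+(s+3)^2.$$

**Remark 1.** Under these hypotheses, (1) and part (i) give
$$\Gamma_q^{\rm CSI}-\Gamma_q^{\rm SI}>\log_\gamma(D-1)-3\qquad\text{for all primes }q\ge\lceil K/s\rceil.$$
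The same gap holds if each setting uses its own best prime field. The conjecture of [3] therefore fails for both linear and unrestricted protocols. Theorem 1 is tight in order for $\inf_q\Gamma_q^{\rm CSI}-(K/s-D)$. We do not claim (ii) for all large $q$.

**Remark 2.** For large $D$, the best-field JPC-CSI cost is not monotone in $K$. Rounding $K$ up to a multiple of $s$ lowers it by more than $\log_\gamma(D-1)-3$.

### B. The Binary Field

**Theorem 2.** *(i) If $K\ge5D$ and $z$ is odd, then*
$$\Gamma_2^{\rm CSI}\ge D-2+\frac{z(D+2)}{K+2z}.$$

*(ii) If $z\le K/2-\sqrt{KD}$, then $\Gamma_2^{\rm SI}\le D+1$.*

*(iii) If $K\ge2z+D2^D$, then $\Gamma_2^{\rm CSI}\le2D+3$. If $K\ge2z$ and $2^{D-1}\mid z$, then $\Gamma_2^{\rm CSI}\le D+2$.*

**Remark 3.** Let $D\to\infty$ and $K/D\to\infty$, and let $z$ be the largest odd integer not exceeding $K/2-\sqrt{KD}$. Parts (i) and (ii) give
$$\Gamma_2^{\rm CSI}/\Gamma_2^{\rm SI}\ge 5/4-o(1).$$
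If also $K\ge D4^D$, part (iii) places $\Gamma_2^{\rm CSI}/D$ between $5/4-o(1)$ and $2+o(1)$. We have not determined the exact constant.

**Remark 4.** Take $2^D\mid K$ and $z=K/2$. The JPC-CSI cost is at most $D+2$. Adding one message to the support of the side information makes $z$ odd, and raises the cost to at least $(5/4-o(1))D$.

**Remark 5.** For scalar-linear protocols the additive gap never exceeds $M+D$. Indeed, for any query of a scalar-linear JPC-SI protocol, the row space of the answer loosely covers every $D$-set. After adjoining $w$ fixed unit vectors, each covering codeword can be padded to weight exactly $w$. Example 2 shows that this bound is attained up to a constant factor over $\mathbb F_2$.

## IV. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* For each $D$-set $W'$, fix a codeword $c$ and an $M$-set $S'$ disjoint from $W'$ such that $W'\subseteq\operatorname{supp}(c)\subseteq W'\cup S'$. In the coded case, choose them so that the second inclusion is an equality.

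*Step 1:* The user draws $W'$ uniformly, and then a uniform permutation $\pi$ of $[K]$ subject to $\pi(W')=W$ and $\pi(S')=S$. For $i\in W'$, set $a_i=v_{\pi(i)}/c(i)$. In the coded case, also set $a_i=u_{\pi(i)}/c(i)$ for $i\in S'$. All other $a_i$ are independent and uniform in $\mathbb F_q^\times$. The query is $(\pi,a)$.

*Step 2:* The server returns $\sum_i g(i)a_iX_{\pi(i)}$ for each $g$ in a fixed basis of the code.

*Step 3:* The user forms $\sum_i c(i)a_iX_{\pi(i)}$ and removes the terms indexed by $S'$ using the side information. This leaves $Z$.

Given $W'$, the permutation is uniform over all permutations. Given $W'$ and $\pi$, the vector $a$ is uniform in $(\mathbb F_q^\times)^K$. Thus the query is independent of $W'$, and $W=\pi(W')$ is uniform given the query. The cost is at most $k$. ∎

*Proof of Lemma 2.* Fix a query $Q$ with $H(\mathbf A\mid\mathbf Q=Q)\le\kappa L$, and let $\mathbf A_Q$ be its answer. Every $D$-set $W$ has positive probability given $Q$. By recoverability, we can fix vectors $v_W,u_W\in\mathbb F_q^K$ such that:

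- $v_W$ has support $W$;
- $u_W$ has weight $M$ and support disjoint from $W$;
- $v_W\cdot\mathbf X$ is a function of $\mathbf A_Q$ and $u_W\cdot\mathbf X$.

Call $W_1,\dots,W_t$ a *chain* if each $v_{W_j}$ lies outside the span of $u_{W_1},\dots,u_{W_j},v_{W_1},\dots,v_{W_{j-1}}$. Put $\mathbf Z_j=v_{W_j}\cdot\mathbf X$ and $\mathbf Y_j=u_{W_j}\cdot\mathbf X$. The usual successive-decoding argument, as in the converse of [3], gives
$$H(\mathbf A_Q)\ge\sum_{j=1}^t I(\mathbf A_Q;\mathbf Z_j\mid\mathbf Y_1,\dots,\mathbf Y_j,\mathbf Z_1,\dots,\mathbf Z_{j-1})=tL.$$
So every chain has length at most $\kappa$. We use this fact twice.

First, take a chain that cannot be extended, and let $E$ be the span of its vectors $u_{W_j},v_{W_j}$. Then $\dim E\le2\kappa$, and $v_W\in E+\langle u_W\rangle$ for every $W$. Whenever $v_W\notin E$, we may therefore fix $\lambda_W\ne0$ with
$$c_W\triangleq v_W+\lambda_Wu_W\in E.$$
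This vector has weight $w$, and its support contains $W$.

Second, take a new sequence $W_1,\dots,W_t$, maximal subject to two conditions: the $v_{W_j}$ are independent modulo $E$, and the $c_{W_j}$ are independent. As the $c_{W_j}$ lie in $E$, all $2t$ of these vectors are independent. Hence so are the $2t$ vectors $u_{W_j},v_{W_j}$. The sequence is thus a chain, and $t\le\kappa$. Define
$$C=\langle c_{W_1},\dots,c_{W_t}\rangle,\qquad E'=E+\langle v_{W_1},\dots,v_{W_t}\rangle.$$
By maximality, $v_W\notin E'$ implies $c_W\in C$, so that $C$ covers $W$.

Choose $J$ so that the unit vectors $e_j$, $j\in J$, form a basis modulo $E'$. Then $|J|\ge K-3\kappa$. If $W\subseteq J$, then $v_W\notin E'$, which proves (a). If $j\in J$ violates the property in (b), then $j\in T$ or $v_{T\cup\{j\}}\in E'$. In both cases $e_j\in E'+\langle e_i:i\in T\rangle$. This holds for at most $D-1$ elements of $J$, which proves (b). ∎

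## V. Proof of Theorem 1

In this section, $O(\cdot)$ and $o(\cdot)$ refer to $K\to\infty$ with $s$ and $D$ fixed. In the converse they are uniform in $q$, $\ell$ and the protocol.

### A. Converse

The claimed lower bound is below $K/s$. We may therefore assume that the protocol has cost $\kappa\le K/s$. Let $C$ and $J$ be given by Lemma 2, and put $k=\dim C$. Then $k\le K/s$ and $|J|\ge K/4$.

We first show that $C$ must contain blocks like those in the construction for (1). We then show that the remaining coordinates, whose number is not divisible by $s$, force logarithmically many extra dimensions.

**Lemma 3.** *Let $1\le d\le D$, and let $I,I'\subseteq[K]$ be such that every codeword vanishing on $I$ vanishes on $I'$. Only $O(K^{d-1})$ of the $d$-subsets of $I'$ lie in the support of a weight-$w$ codeword with fewer than $d$ nonzero entries in $I$.*

*Proof.* There are $O(K^{d-1})$ sets $F\subseteq I$ with $|F|<d$. For each $F$, the restrictions to $I'$ of the codewords vanishing on $I\setminus F$ form a space of dimension less than $d$. The vectors of weight at most $w$ in this space are spanned by fewer than $d$ such vectors. Their supports therefore lie in one set of size at most $dw$, which has $O(1)$ subsets. ∎

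**Lemma 4.** *For large $K$, there are $D$ disjoint sets of size $s$, each meeting $J$, on each of which every codeword of $C$ is either identically zero or nowhere zero.*

*Proof.* We use twice the inequality
$$(s+1)(D-1)>w,\tag{2}$$
which holds because $D\ge s+2$.

*Step 1: Layers.* Order the columns of a generator matrix so that those indexed by $J$ come last. Let $I_1$ index the maximal independent set of columns chosen greedily in this order. Remove these columns, choose $I_2$ in the same way, and continue up to $I_s$. Call these sets *layers*, and let $I_0$ be the set of remaining indices.

Each layer has size at most $k$. A codeword vanishing on one layer vanishes on all later layers and on $I_0$. Also, $|I_a\setminus J|$ is the rank of the columns outside $J$ that are still present at stage $a$. This rank is non-increasing in $a$, so $|I_s\setminus J|\le(K-|J|)/s$.

Every $(D-1)$-subset of $I_0$ is covered. By (2), its covering codeword has fewer than $D-1$ nonzero entries in some layer. Lemma 3 gives $\binom{|I_0|}{D-1}=O(K^{D-2})$, so $|I_0|=o(K)$. With $P=I_s\cap J$, it follows that
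$$|I_s|\ge K-(s-1)k-|I_0|\ge\frac Ks-o(K),\qquad |P|\ge\frac K{4s}-o(K).$$

*Step 2: A sparse basis.* Call a $D$-set $W\subseteq I_s$ *clean* if some weight-$w$ codeword $c$ satisfies $\operatorname{supp}(c)\cap I_s=W$. If $W$ is covered but not clean, its covering codeword has more than $D$ nonzero entries in $I_s$, and hence fewer than $D$ in an earlier layer. By Lemma 3 there are $O(K^{D-1})$ such sets. By Lemma 2(b), only $O(K^{D-1})$ of the $D$-sets meeting $J$ are not covered. Thus
$$\text{all but }O(K^{D-1})\text{ of the }D\text{-subsets of }I_s\text{ meeting }P\text{ are clean.}\tag{3}$$

Averaging over the $\Theta(K^{D-1})$ subsets of $P$ of size $D-1$, we find one, $T_0$, for which
$$G=\{x\in I_s\setminus T_0:\ T_0\cup\{x\}\text{ is clean}\}$$
omits only $O(1)$ elements of $I_s$. For each $x\in G$, we obtain a weight-$w$ codeword $r_x$ with $r_x(x)=1$ that vanishes on $G\setminus\{x\}$.

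Complete the $r_x$ to a basis of $C$ with $k-|G|=o(K)$ codewords of weight $w$. Subtract multiples of the $r_x$ from these added codewords to make them vanish on $G$. Each then has weight at most $w+w^2$. The union $N_0$ of their supports is disjoint from $G$ and has size $o(K)$. Every $c\in C$ satisfies
$$c=\sum_{x\in G}c(x)\,r_x\qquad\text{outside }N_0.\tag{4}$$

Let $\deg(i)$ be the number of $x\in G$ with $r_x(i)\ne0$, and put
$$N=N_0\cup\{i:\deg(i)>\sqrt K\},\qquad B_x=\operatorname{supp}(r_x)\setminus N.$$
The degrees sum to at most $wK$, so $|N|=o(K)$. Also $x\in B_x$. Since every coordinate is covered, (4) gives $\deg(i)\ge1$ for $i\notin N$.

*Step 3: Few sets $B_x$ are large.* Let $G^+=\{x\in G:|B_x|>s\}$. Consider the $D$-sets $W$ made of $D-1$ elements of $G^+$ and one further element of $P\cap G$. Suppose such a set is clean and the sets $B_x$, $x\in W$, are pairwise disjoint. By (4), a codeword witnessing cleanness is nonzero on all these sets, which contradicts (2).

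At most $wK^{3/2}$ pairs $x\ne x'$ have $B_x\cap B_{x'}\ne\emptyset$. Together with (3), this bounds the number of the sets $W$ by $O(K^{D-1/2})$. Hence
$$\frac1D\binom{|G^+|}{D-1}\big(|P\cap G|-D\big)=O(K^{D-1/2}).$$
Since $|P\cap G|=\Theta(K)$, we get $|G^+|=o(K)$.

*Step 4: Most sets $B_x$ are blocks.* We have
$$K-|N|\le\sum_{i\notin N}\deg(i)=\sum_{x\in G}|B_x|\le s|G|+w|G^+|\le K+o(K).$$
Each inequality therefore has slack $o(K)$. The first shows that $\sum_{i\notin N}(\deg(i)-1)=o(K)$, so only $o(K)$ sets $B_x$ contain a coordinate of degree at least two. The second shows that only $o(K)$ sets $B_x$ have size less than $s$.

Thus, for all but $o(K)$ elements $x\in P\cap G$, the set $B_x$ consists of exactly $s$ coordinates of degree one. These sets are disjoint and meet $J$. By (4), every codeword $c$ equals $c(x)r_x$ on such a set. Any $D$ of them prove the lemma. ∎

**Lemma 5.** *Let $d\ge1$, and let $C'$ be a linear code on an index set $\mathcal I$ with $s\nmid|\mathcal I|$. Suppose every $T\subseteq\mathcal I$ with $1\le|T|\le d$ lies in the support of a codeword whose weight is divisible by $s$ and at most $s|T|$. Then*
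$$\dim C'>|\mathcal I|/s+\log_\gamma d-2.$$

*Proof.* Take a maximal family of weight-$s$ codewords with disjoint supports, and call these supports *cells*. Let $R$ be the set of indices outside the cells, and put $\rho=|R|$. Then $s\nmid\rho$, and in particular $\rho\ge1$.

Call $T$ *closed* if it is the union of $R$ and some cells. Let $C'_T$ be the subcode supported in $T$, and define
$$f(T)=\dim C'_T-|T|/s.$$
Adding a cell to a closed set does not decrease $f$. Hence $f(\mathcal I)\ge f(T)$ for every closed $T$.

Each index of $R$ lies in the support of a weight-$s$ codeword. By maximality this support meets a cell, so it contains at most $s-1$ indices of $R$. Select such codewords one at a time, each containing a new index of $R$, until $R$ is exhausted. Their number is between $\rho/(s-1)$ and $\rho$, and their restrictions to $R$ are independent. Each meets at most $s-1$ cells. Let $T_0$ be the union of $R$ and the cells they meet. Then
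$$|T_0|\le\gamma\rho,\qquad f(T_0)\ge\frac\rho{s-1}-\frac\rho s=\frac\rho{\gamma-1}.$$

Now let $T$ be closed with $|T|\le d$, and let $c$ be the codeword provided for $T$. The number of its nonzero entries outside $T$ is at most $(s-1)|T|$. This number is not divisible by $s$, because $|T|$ is not. So $\operatorname{supp}(c)$ meets some cell outside $T$ in a nonempty proper subset.

Form $T'$ by adding to $T$ all cells that meet $\operatorname{supp}(c)$. Then $c\in C'_{T'}$, and $c$ is not spanned by $C'_T$ and the codewords of the added cells. Consequently,
$$|T|<|T'|\le\gamma|T|,\qquad f(T')\ge f(T)+1.$$

Starting from $T_0$, repeat this step until the size exceeds $d$. If this takes $j\ge0$ steps, then $\gamma^{j+1}\rho>d$. Therefore
$$f(\mathcal I)\ge j+\frac\rho{\gamma-1}>\log_\gamma d-1-\log_\gamma\rho+\frac\rho{\gamma-1}.$$
Bernoulli's inequality gives $\lfloor\log_\gamma\rho\rfloor\le\rho/(\gamma-1)$, which completes the proof. ∎

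*Proof of Theorem 1(i).* Take the $D$ blocks of Lemma 4 and choose a representative from $J$ in each. Let $\mathcal I$ be the set of the other $K-sD$ coordinates, and let $C'$ be the restriction of $C$ to $\mathcal I$.

Let $T\subseteq\mathcal I$ with $1\le|T|\le D-1$. Add $D-1-|T|$ representatives to $T$. By Lemma 2(b), some further representative completes this to a covered $D$-set. The covering codeword is nowhere zero on at least $D-|T|$ blocks and vanishes on the remaining blocks. Its weight on $\mathcal I$ is thus divisible by $s$ and at most $s|T|$. Lemma 5 gives
$$\dim C'>K/s-D+\log_\gamma(D-1)-2.$$

By Lemma 2(a), the set of all $D$ representatives is covered. Its covering codeword has all $w$ of its nonzero entries in the blocks, so it vanishes on $\mathcal I$. Hence $\kappa\ge k\ge\dim C'+1$. Since $k$ is an integer, the strict inequality survives taking the infimum over protocols. ∎

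### B. Achievability

Write $K=sn+b$ with $1\le b<s$. The prime number theorem gives $q=n+o(n)$. Fix $\Omega\subseteq\mathbb F_q^\times$ with $|\Omega|=n$. Partition $[K]$ into a set $R$ of size $b$ and blocks $B_\alpha$, $\alpha\in\Omega$, of size $s$.

We add to the construction for (1) a few vectors of geometrically growing weights, which correct the weight modulo $s$. A long correction vector leaves room for fewer full blocks. To allow for this, we delete a few Reed–Solomon parity checks.

Let $\mathcal D$ consist of $0$ and the powers of two $1,2,4,\dots$ not exceeding $D-2$. The *outer code* is the set of $\lambda\in\mathbb F_q^\Omega$ with
$$\sum_{\alpha\in\Omega}\lambda_\alpha\alpha^e=0\qquad\text{for all }0\le e\le D-2\text{ such that }D-2-e\notin\mathcal D.$$
These checks are independent, so its dimension is $n-(D-1)+|\mathcal D|$.

**Lemma 6.** *Let $\delta\in\mathcal D$. Suppose $F\subseteq\Omega$ satisfies $|F|\ge D-1-\delta$ and $\sum_{\alpha\in F}\alpha^e=0$ for $1\le e\le\delta$. Then $F$ is the support of an outer codeword.*

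*Proof.* Put $m=|F|$, $e_0=D-2-\delta$ and $\Pi(x)=\prod_{\alpha\in F}(x-\alpha)$. Since $0\le e_0\le m-1$, partial fractions give
$$\frac{x^{m-1-e_0}}{\Pi(x)}=\sum_{\alpha\in F}\frac{\lambda_\alpha}{x-\alpha}=\sum_{e\ge0}\Big(\sum_{\alpha\in F}\lambda_\alpha\alpha^e\Big)x^{-e-1},$$
where $\lambda_\alpha=\alpha^{m-1-e_0}/\Pi'(\alpha)\ne0$. As $q>\delta$, Newton's identities give $x^{-m}\Pi(x)\equiv1\pmod{x^{-\delta-1}}$ in $\mathbb F_q[[x^{-1}]]$. Hence $\sum_\alpha\lambda_\alpha\alpha^e=0$ for every $0\le e\le e_0+\delta=D-2$ other than $e_0$. The check with exponent $e_0$ is not imposed. ∎

The next lemma is a standard estimate for moment subset sums (see, e.g., [9]). We prove the form that we need.

**Lemma 7.** *Fix $\delta\ge1$ and $y\ge2\delta+3$, and let $\Omega'\subseteq\mathbb F_q$ have size $q-o(q)$. For large primes $q$, every vector in $\mathbb F_q^\delta$ is the vector of the first $\delta$ power sums of $y$ distinct elements of $\Omega'$.*

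*Proof.* Weil's bound [10, Theorem 5.38] states that $\big|\sum_{x\in\mathbb F_q}e^{2\pi i p(x)/q}\big|\le(\deg p-1)\sqrt q$ for $p\in\mathbb F_q[x]$ with $1\le\deg p<q$. By orthogonality of characters, the number of $m$-tuples over $\mathbb F_q$ with prescribed first $\delta$ power sums is $q^{m-\delta}+O(q^{m/2})$. For $m>2\delta$ this is $(1+o(1))q^{m-\delta}$, uniformly in the prescribed values.

Apply this with $m=y$ to count all solutions. The cases $m=y-1$ and $m=y-2$ show that only $o(q^{y-\delta})$ solutions have an entry outside $\Omega'$ or two equal entries. ∎

**The code.** Put $\sigma_1=0$, and define recursively
$$m_i=\max\{1,\lfloor(\sigma_i-s)/5\rfloor\},\qquad\sigma_{i+1}=\sigma_i+m_i.$$
Let $g$ be the first index with $\sigma_{g+1}\ge D/2$. Once $\sigma_i-s\ge5$, this quantity grows by a factor of at least $1.1$ at each step. Hence $g\le s+6+8\log_2D$.

Fix disjoint groups $G_1,\dots,G_g\subseteq\Omega$ with $|G_i|=m_i$. Order each block cyclically. For $1\le j\le s$, let $P_{\alpha,j}\subseteq B_\alpha$ be the interval of length $s-b$ starting at its $j$th element. Let $C$ be spanned by:

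- the vectors $\sum_\alpha\lambda_\alpha\mathbf 1_{B_\alpha}$, for $\lambda$ in the outer code;
- the vector $\mathbf 1_R$;
- the correction vectors $h_{i,j}=\sum_{\alpha\in G_i}\mathbf 1_{P_{\alpha,j}}$, for $i\le g$ and $j\le s$.

Since $|\mathcal D|\le2+\log_2D$, we have
$$\dim C\le n-D+2+|\mathcal D|+sg\le K/s-D+9s\log_2D+(s+3)^2.$$
Theorem 1(ii) now follows from Lemma 1 and the next lemma.

**Lemma 8.** *For large $K$, the code $C$ covers every $D$-set $W$.*

*Proof.* Let $\Omega_W=\{\alpha:B_\alpha\cap W\ne\emptyset\}$. If $W\cap R=\emptyset$, extend $\Omega_W$ to a $D$-subset of $\Omega$ and apply Lemma 6 with $\delta=0$.

Suppose $W\cap R\ne\emptyset$. The blocks contain at most $D-1$ elements of $W$, and the groups contain at least $D/2$ blocks. So some $\alpha_0$ in some group $G_i$ has $|B_{\alpha_0}\cap W|\le1$. Take $i$ minimal. Each of the $\sigma_i$ blocks in earlier groups contains at least two elements of $W$, and hence
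$$|\Omega_W|\le D-1-\sigma_i.\tag{5}$$

Choose $j$ with $B_{\alpha_0}\cap W\subseteq P_{\alpha_0,j}$. Let $T$ consist of $\alpha_0$ and $s\tau$ elements of $G_i\setminus(\Omega_W\cup\{\alpha_0\})$, with the integer $\tau\ge0$ as large as possible. Put
$$F_0=(\Omega_W\cup G_i)\setminus T,\qquad y=D-1-(s-b)\tau-|F_0|.$$

If $m_i=1$, then $\tau=0$ and $F_0\subseteq\Omega_W$, so $y\ge0$. If $m_i>1$, then $\sigma_i\ge5m_i+s$. We also have $|F_0|\le|\Omega_W|+s-1$ and $(s-b)\tau\le m_i-1$, so (5) gives $y\ge4m_i+2$.

We now add $y$ elements of $\Omega\setminus(F_0\cup T)$ to $F_0$ to obtain a set $F$.

- If $\tau=0$, add arbitrary elements and put $\delta=0$.
- If $\tau>0$, let $\delta$ be the least power of two with $\delta\ge(s-b)\tau$. Then $\delta\le2m_i-2$, so $2\delta+3\le y\le D-1$ and $\delta\in\mathcal D$. By Lemma 7, the added elements can be chosen so that the first $\delta$ power sums of $F$ vanish.

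In both cases $|F|=D-1-(s-b)\tau\ge D-1-\delta$. Lemma 6 gives an outer codeword $\lambda$ with support $F$. Choose $\mu\in\mathbb F_q^\times$ different from every $-\lambda_\alpha$, $\alpha\in F$. Since $G_i\subseteq F\cup T$, the codeword $\mathbf 1_R+\sum_\alpha\lambda_\alpha\mathbf 1_{B_\alpha}+\mu h_{i,j}$ has support
$$R\ \cup\ \bigcup_{\alpha\in F}B_\alpha\ \cup\ \bigcup_{\alpha\in T}P_{\alpha,j}.$$
This set contains $W$, and its size is
$$b+s\big(D-1-(s-b)\tau\big)+(s-b)(1+s\tau)=sD.\qquad∎$$

## VI. Proof of Theorem 2

### A. Converse

**Lemma 9.** *Consider a binary linear code of length $K$ and dimension $k$. Suppose that for every set of at most $d$ coordinates, some codeword of odd weight at least $z$ vanishes on that set. Then*
$$k\ge d+\frac{z(d+3)}{K+2z}.$$

*Proof.* View codewords as linear functionals evaluated on the $K$ columns of a generator matrix. Let $\sigma\in\mathbb F_2^k$ be the sum of all columns. A codeword has odd weight exactly when its functional is nonzero at $\sigma$. Thus $\sigma$ is not spanned by any $d$ columns.

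Write $\sigma=b_1+\dots+b_r$ as a sum of as few columns as possible. Then $r\ge d+1$, and the $b_i$ are independent. Minimality also gives the following property:
$$\text{if }\textstyle\sum_{i\in I}b_i\text{ is a sum of }m\text{ columns, then }|I|\le m.\tag{6}$$
Extend the $b_i$ to a basis with columns $a_1,\dots,a_t$, where $t=k-r$. The *indices* of a vector are those $i\in[r]$ for which $b_i$ occurs in its expansion in this basis.

Select columns $h_1,\dots,h_x$ for as long as possible, each having at least two indices not possessed by the earlier ones. Let $T$ be the union of their indices. Then $|T|\ge2x$, and every column has at most one index outside $T$.

We claim that $|T|\le2t$. Sum a uniformly random subset of $h_1,\dots,h_x$, and add those $a_j$ that occur in the expansion of the result. In expectation this uses at most $(x+t)/2$ columns. The outcome has the form $\sum_{i\in I}b_i$, and each element of $T$ belongs to $I$ with probability $1/2$. Taking expectations in (6) gives $|T|\le x+t$. With $|T|\ge2x$, this proves the claim.

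Put $e=k-d$ and $p=t+|T|$. Since $t\le e-1$, we have $p\le3e-3$. If $p>d$, then $e>(d+3)/3\ge z(d+3)/(K+2z)$, as required.

Suppose $p\le d$. For each of the $k-p$ indices $i\in[r]\setminus T$, let $n_i$ count the coordinates whose column has index $i$. Then $\sum_i n_i\le K$. Choose $d$ coordinates whose columns are:

- all the $a_j$;
- the $b_i$ with $i\in T$;
- the $d-p$ other $b_i$ with the largest values of $n_i$.

A codeword vanishing on these coordinates can be nonzero only at columns having one of the $e$ remaining indices. These indices have the smallest values of $n_i$, so the weight is at most $Ke/(k-p)$. The hypothesis now yields
$$Ke\ge z(k-p)\ge z(d+3-2e).$$
Rearranging proves the lemma. ∎

*Proof of Theorem 2(i).* Let a protocol have cost $\kappa$. If $\kappa>(K-D)/3$, then $\kappa>4D/3$, which exceeds the claimed bound.

Otherwise Lemma 2 gives $|J|\ge D$, so its code $C$ covers every set of size at most $D-1$. If $c$ covers such a set, then $\mathbf 1+c$ vanishes on it and has the odd weight $z$. Apply Lemma 9 with $d=D-1$ to $C+\langle\mathbf 1\rangle$, whose dimension is at most $\kappa+1$. ∎

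### B. Achievability

*Proof of Theorem 2(ii).* We use the Gilbert–Varshamov argument, starting from $\langle\mathbf 1\rangle$. By Hoeffding's inequality, a Hamming ball of radius $K/2-\sqrt{KD}$ has at most $2^Ke^{-2D}$ elements. For a code of dimension at most $D$, the balls around its codewords therefore do not fill $\mathbb F_2^K$. Adjoining an uncovered vector repeatedly gives a code of dimension $D+1$ that contains $\mathbf 1$ and has minimum distance at least $z$.

For any $D$-set $W$, some nonzero codeword $c$ vanishes on $W$. Then $\mathbf 1+c$ has weight at most $K-z=w$, and its support contains $W$. Apply Lemma 1. ∎

*Proof of Theorem 2(iii).* Write $z=2^{D-1}a+b$ with $0\le b<2^{D-1}$. Take the direct sum of:

- the code of affine functions on $\mathbb F_2^D$, with each coordinate repeated $a$ times;
- $D+1$ repetition codes of length $b$;
- one repetition code on the remaining coordinates.

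Under either hypothesis the first two parts fit in $K$ coordinates. The dimension is at most $2D+3$, and at most $D+2$ if $b=0$.

Let $W$ be a $D$-set. Any $D$ points of $\mathbb F_2^D$ lie in an affine hyperplane. So the first part has a codeword with exactly $2^{D-1}a$ zeros, none of them in $W$. In the second part, put zeros on one repetition block that misses $W$. Put ones everywhere else. The resulting codeword has exactly $z$ zeros and covers $W$, so Lemma 1 applies. ∎

## VII. Examples

**Example 1.** Let $K=11$, $M=D=2$ and $q=7$. This is the instance in [3, Example 4] on which PC-IA, of cost $5$, does not work with coded side information. Consider the five-dimensional code
$$\{(\lambda_1,\lambda_1,\lambda_2,\lambda_2,\lambda_3,\lambda_3,\lambda_4,\lambda_4,x,y,x+y):\ \lambda_1+\lambda_2+\lambda_3+\lambda_4=y-x\}.$$
Any two of its four repeated pairs form the support of a codeword. So does any one pair together with any two of the last three coordinates: take $(x,y)=(1,0)$, $(0,1)$ or $(1,-1)$.

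Every two coordinates are therefore covered, and Lemma 1 gives a JPC-CSI protocol of cost $5$. This particular failure of divisibility can be repaired at no cost. Theorem 1 shows that no such repair exists in general.

**Example 2.** Let $q=2$, $K=100D$ and $M=59D+1$. Then $z=40D-1$ is odd and lies below $K/2-\sqrt{KD}=40D$. Theorem 2 gives
$$\Gamma_2^{\rm SI}\le D+1,\qquad\Gamma_2^{\rm CSI}\ge D-2+\frac{(40D-1)(D+2)}{180D-2}\ge\frac{11D}9-2.$$
The capacities differ for every $D\ge14$, and the optimal downloads differ by at least $K/450-3$ messages.
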